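# A Product-Rule Proof of the Cluster Trellis Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenberg et al. (2018) showed that, given the energy of every cluster of an $N$-element dataset, the partition function over all clusterings can be computed in $O(3^N)$ unit-cost operations. We prove this theorem by a single induction on $N$. Adding an element to the dataset amounts to differentiating the computation, which turns each instruction into three, and then executing one more instruction. This observation gives the algorithm, its correctness and its cost together. It replaces the recurrence over subsets, the memoization argument and the count of subproblems in the usual proof. The bound is not new; our contribution is the proof.

## 1 Introduction

A distribution over clusterings describes how uncertain we are about the way a dataset divides into groups. To obtain exact probabilities from such a model we need its partition function, a sum with one term for every clustering. The main theorem of Greenberg et al. [3, Theorem 1] is that, when the energy of a clustering is a product of given cluster energies, this sum can be computed in $O(3^N)$ time at unit cost per operation.

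The simplest earlier proofs we know first generalize the problem to subsets of the dataset. They establish a recurrence among these subproblems, choose an order in which to solve them, and then count the terms.

We instead compare the whole computation for $N$ elements with the whole computation for $N-1$. A new element either stands alone or enters exactly one existing cluster. Changing exactly one factor of a product, in all possible ways, is what a derivative does. Moreover, a product and its derivative together require three multiplications:

$$fg,\qquad f'g,\qquad fg'.$$

The number of multiplications therefore satisfies $L_N=3L_{N-1}+1$. Appendix B gives the complete proof, which uses no result other than the product rule for polynomials.

## 2 Distributions over Clusterings

We use the model of [3].

**Definition 1 (Clustering).** Let $D=\{x_1,\dots,x_N\}$ be a dataset. A *cluster* is a nonempty subset of $D$. A *clustering* of $S\subseteq D$ is a set of disjoint clusters with union $S$. We write $\mathbb C_S$ for the set of clusterings of $S$.

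**Definition 2 (Partition Function).** Give each cluster $C$ a real *energy* $E(C)$. The energy of a clustering is the product of the energies of its clusters. The *partition function* of $S$ is

$$Z_S=\sum_{\mathcal C\in\mathbb C_S}\ \prod_{C\in\mathcal C}E(C),\qquad Z_\emptyset=1.$$

If the energies are non-negative and $Z_D>0$, the probability of a clustering of $D$ is its energy divided by $Z_D$.

The *cluster trellis* $\mathcal T$ over $D$ has one vertex for each cluster, where that cluster's energy is stored. Thus $|V(\mathcal T)|=2^N-1$. We identify vertices with clusters and index them by bit vectors. As in the term count of [3], arithmetic and access to a vertex have unit cost; this includes forming an index by a union.

## 3 Programs on the Cluster Trellis

We need only one kind of instruction. Throughout, $C+x$ abbreviates $C\cup\{x\}$.

**Definition 3 (Join).** Let each vertex $C$ hold a number $e(C)$, initially $E(C)$. For disjoint clusters $A$ and $B$, the *join* $(A,B)$ is the instruction

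$$e(A\cup B)\leftarrow e(A\cup B)+e(A)\,e(B).$$

### 3.1 Computing the Partition Function

Let $P_1$ be the empty list of joins. To obtain $P_N$ from $P_{N-1}$, put $x=x_N$, make the substitution

$$(A,B)\quad\longmapsto\quad(A+x,\,B),\ \ (A,\,B+x),\ \ (A,B)\tag{1}$$

for every join, and append the join $(\{x_1,\dots,x_{N-1}\},\{x\})$.

**Theorem 1.** *Let $\mathcal T$ be the trellis over a dataset $D$ of $N\ge1$ elements, with arbitrary real energies. The program $P_N$ has $(3^{N-1}-1)/2$ joins and ends with $e(D)=Z_D$. In the unit-cost model, $Z_D$ can be computed in $O(3^N)=O(|V(\mathcal T)|^{\log_2 3})$ time and $O(|V(\mathcal T)|)$ space.*

The proof is in Appendix B, pseudocode is in Appendix C, and Appendix F works through $N\le4$. The next two facts show that the approach also covers the other inference tasks of [3] on the full trellis. Neither is used to prove Theorem 1.

### 3.2 Finding a Clustering of Maximal Energy

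**Fact 1.** *If the energies are non-negative, running $P_N$ with addition replaced by maximum gives the maximal energy of a clustering of $D$. A clustering attaining it can be found in $O(3^N)$ unit-cost operations.*

The proof is in Appendix D.

### 3.3 Computing Marginals

When the distribution is defined, a cluster $C$ occurs with probability $E(C)Z_{D\setminus C}/Z_D$. All cluster marginals therefore follow from the next fact, which is proved in Appendix E by the same substitution.

**Fact 2.** *For arbitrary real energies, the values $Z_S$ for all $S\subseteq D$ can be computed together in $O(3^N)$ unit-cost operations.*

## 4 Related Work

**Dynamic programming over subsets.** This approach to finding an optimal partition goes back to Jensen [6], and Yeh [11] gave an $O(3^N)$ algorithm for complete set partitioning. Raykov and Little [9, §3.1] give a recent presentation. For the partition function, the shortest version we know is a streamlined form of the proof in [3]:

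1. For each nonempty $S\subseteq D$, choose $x_S\in S$. Prove $Z_S=\sum_{x_S\in C\subseteq S}E(C)Z_{S\setminus C}$ by removing the cluster that contains $x_S$.
2. Order or memoize the subproblems so that each is solved once, before it is used.
3. Bound the number of pairs $C\subseteq S$ by $3^N$, using the binomial theorem or a three-way labeling of the elements.
4. List the relevant subsets of each $S$ in constant time apiece, so that the term count is also a time bound.

A folklore variant processes the clusters one at a time, as in the knapsack algorithm. It needs no $x_S$ and no particular order, but it retains the table of subproblems and steps 3 and 4.

Each of these steps is elementary. Our simplification is that one rule does the work of all four. Substitution (1) is correct because it is the product rule. It inherits its order of evaluation from the previous program, it visibly triples the length, and it generates the instructions itself. The induction hypothesis concerns only the requested number $Z_D$.

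The closest algorithm is ODP, due to Michalak et al. [8], which finds an optimal partition by evaluating $(3^{N-1}-1)/2$ splits. The program $P_N$ is essentially a sum-product form of ODP, so we claim neither that set of splits nor its size as new. Their analysis studies paths in the graph of all partitions and counts the splits separately.

**Subset convolution.** Kohonen and Corander [7] compute clustering posteriors in $O(N3^N)$ operations directly, and in $O(N^32^N)$ operations with the fast subset convolution of Björklund et al. [1]. The latter bound is asymptotically better than Theorem 1. It requires ranked Möbius transforms and their inversion, and it uses subtraction, which $P_N$ does not.

**Differentiation.** The ideas we combine are classical. Carrying a derivative alongside each value in a program is forward-mode automatic differentiation [10]. The correspondence between differentiating and inserting an element into a partition underlies the set-partition form of Faà di Bruno's formula; see Hardy [5]. That formula expresses $Z_D$ as a mixed derivative of an exponential, and Griewank et al. [4] give algorithms for such derivatives. Differentiating one variable at a time is also used to compose set power series in competitive programming [2]. We have not seen these ideas used to prove the trellis theorem by the induction given here.

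## 5 Conclusion

A program for the partition function of $N-1$ elements becomes a program for $N$ elements when we differentiate it and append one instruction. This proves the trellis theorem for arbitrary real energies in the unit-cost model, and it identifies the base $3$ as the cost of the product rule.

## A Notation

| Symbol | Description |
|---|---|
| $D$ | the dataset $\{x_1,\dots,x_N\}$ |
| $C+x$ | the set $C\cup\{x\}$ |
| $\mathbb C_S$ | the clusterings of $S$ |
| $E(C)$ | the given energy of cluster $C$ |
| $Z_S$ | the partition function of $S$ |
| $e(C)$ | the number currently held at vertex $C$ |
| $(A,B)$ | the join that adds $e(A)e(B)$ to $e(A\cup B)$ |
| $P_N,\ L_N$ | the program for $N$ elements, and its length |

Table 1: Notation

## B Proof of Theorem 1

*Proof.* We use induction on $N$, for all real energies at once. If $N=1$, then $e(D)=E(D)=Z_D$.

Let $N>1$, $x=x_N$ and $S=D\setminus\{x\}$. Run $P_{N-1}$ on $S$ with the energies $E(C)+tE(C+x)$, and let $f_C(t)$ be the polynomial currently held at $C$. Alongside it, run $P_N$ on $D$ with the energies $E$, three joins for each join of $P_{N-1}$. Then at every stage

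$$e(C)=f_C(0)\quad\text{and}\quad e(C+x)=f_C'(0)\qquad\text{for all clusters }C\subseteq S.$$

Indeed, this holds at the start. When a join adds $f_Af_B$ to $f_{A\cup B}$, it adds $f_A'f_B+f_Af_B'$ to the derivative. At $t=0$, these three products are exactly what the three joins in (1) add.

When $P_{N-1}$ ends, the induction hypothesis gives

$$f_S(t)=\sum_{\mathcal C\in\mathbb C_S}\ \prod_{C\in\mathcal C}\bigl(E(C)+tE(C+x)\bigr).$$

A term of $f_S'(0)$ is obtained by choosing a clustering of $S$ and putting $x$ into one of its clusters. Hence $e(D)=f_S'(0)$ is the total energy of the clusterings of $D$ in which $x$ is not alone. No join changes a singleton's entry, so the last join $(S,\{x\})$ adds $f_S(0)E(\{x\})$, the total energy of those in which $x$ is alone. Thus $e(D)=Z_D$.

Finally, $L_1=0$ and $L_N=3L_{N-1}+1$, so $L_N=(3^{N-1}-1)/2$. Carry out the substitutions depth-first, executing each join of $P_N$ as it is produced. Each substitution lengthens the list, so there are at most $L_N$ of them, and each takes constant time. The total time is $O(3^N)$, and the only storage besides the trellis is a stack of depth at most $N$. ∎

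## C Partition Function Algorithm

Algorithm 1 spells out the depth-first execution. The call `Expand(A, B, k)` executes, in order, the joins of $P_N$ that descend from the join $(A,B)$ of $P_k$.

**Algorithm 1**

```
PartitionFunction(T, D)
    e(C) ← E(C) for every cluster C
    for k ← 2 through N do
        Expand({x_1, ..., x_{k-1}}, {x_k}, k)
    return e(D)

Expand(A, B, k)
    if k = N then
        e(A ∪ B) ← e(A ∪ B) + e(A)·e(B)
    else
        x ← x_{k+1}
        Expand(A + x, B, k + 1)
        Expand(A, B + x, k + 1)
        Expand(A, B, k + 1)
```

## D Proof of Fact 1

*Proof.* Regard the energies as indeterminates. During $P_N$, every entry is a nonzero polynomial with non-negative integer coefficients. By Theorem 1, the final entry at $D$ is the polynomial $Z_D$.

For such a polynomial $p$, let $m(p)$ be the largest value, at the given energies, of a monomial occurring in $p$, ignoring its coefficient. Nothing cancels and the energies are non-negative, so

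$$m(p+qr)=\max\{m(p),\,m(q)m(r)\}.$$

The modified program therefore returns $m(Z_D)$, the maximal energy of a clustering.

To recover a clustering, let each vertex $C$ point to a tree, initially a single leaf labeled $C$. Whenever a join increases $e(A\cup B)$, point $A\cup B$ to a new node whose children are the current trees of $A$ and $B$. This takes constant time per join. The leaves of the tree at $C$ always form a clustering of $C$ with energy $e(C)$. ∎

## E Proof of Fact 2

*Proof.* Keep a number $z(S)$ for each $S\subseteq D$, starting from $z(\emptyset)=c$ and $z(S)=0$ otherwise. In this proof $B$ may be empty, and $(A,B)$ means

$$z(A\cup B)\leftarrow z(A\cup B)+E(A)\,z(B).$$

Let $Q_0$ be the empty program. Obtain $Q_N$ by applying (1) to $Q_{N-1}$ with $x=x_N$ and placing $(\{x\},\emptyset)$ at the front. We claim that $Q_N$ ends with $z(S)=cZ_S$ for all $S\subseteq D$, for every real $c$ and all real energies. This is clear for $N=0$.

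For $N\ge1$, run $Q_{N-1}$ with the energies $E(C)+tE(C+x)$ and the starting value $c(1+tE(\{x\}))$. Let $g_S(t)$ be its current entry at $S\subseteq D\setminus\{x\}$. After the first instruction of $Q_N$, the initial entries satisfy $z(S)=g_S(0)$ and $z(S+x)=g_S'(0)$. By the product rule, each subsequent triple of instructions preserves these equalities. At the end, the induction hypothesis gives

$$g_S(t)=c\,\bigl(1+tE(\{x\})\bigr)\sum_{\mathcal C\in\mathbb C_S}\ \prod_{C\in\mathcal C}\bigl(E(C)+tE(C+x)\bigr).$$

Its constant term is $cZ_S$. Its coefficient of $t$ is $cZ_{S+x}$, since $x$ either stands alone or enters one cluster. This proves the claim.

Take $c=1$. The program has $(3^N-1)/2$ instructions and can be executed depth-first as in Appendix B. ∎

## F Small Dataset Example

Write $13$ for $\{x_1,x_3\}$, and similarly for other clusters. Then $P_2$ is the single join $(1,2)$, and

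$$P_3=(13,2),\ (1,23),\ (1,2),\ (12,3).$$

Running $P_3$ leaves

$$e(123)=E(123)+E(13)E(2)+E(1)E(23)+\bigl(E(12)+E(1)E(2)\bigr)E(3),$$

which contains each of the five clusterings once. Table 2 traces the thirteen joins of $P_4$ when every energy is $1$. The result is the Bell number $15$.

| Join of $P_3$ | Joins of $P_4$ | Updated entries |
|---|---|---|
| $(13,2)$ | $(134,2),\ (13,24),\ (13,2)$ | $e(1234)=3,\ e(123)=2$ |
| $(1,23)$ | $(14,23),\ (1,234),\ (1,23)$ | $e(1234)=5,\ e(123)=3$ |
| $(1,2)$ | $(14,2),\ (1,24),\ (1,2)$ | $e(124)=3,\ e(12)=2$ |
| $(12,3)$ | $(124,3),\ (12,34),\ (12,3)$ | $e(1234)=10,\ e(123)=5$ |
| (appended) | $(123,4)$ | $e(1234)=15$ |

Table 2: Execution of $P_4$ with unit energies
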